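\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\NC}{\mathrm{NC}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tK}{\widetilde K}
\newcommand{\tl}{\widetilde\lambda}

\title{A One-Line Identity for the Depth Law of Neural Collapse\\ in Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gawade, Fischer, Wolf and Szczurek showed that the kernel equations of a Bayesian deep linear network with an exchangeable input kernel predict a geometric law for within-class variability collapse (NC1) across layers. We give a simpler proof of their theorem. Written once with the forward equation and once with the backward equation, the transfer matrix of a layer yields a single identity, which contains both the conservation law and the value of the per-layer factor. No reduction to scalar recursions is needed, and no implicit equation has to be solved. Their depth--width law then follows from one application of the mean value theorem, which replaces the asymptotic analysis by explicit bounds at finite depth and width.
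\end{abstract}

\section{Introduction}
\label{sec:intro}

Late in training, the features of a deep classifier concentrate around their class means. This is the first property (NC1) of neural collapse \citep{papyan}. It builds up across the network by a roughly constant factor per layer \citep{he}, a behavior that has been proved for deep linear networks under conditions on the data and the trained weights \citep{wang}. \citet{gawade} derived an exact law of this kind from the equations of \citet{fischer} for the maximum a posteriori (MAP) kernels of a Bayesian network. Geometric kernel profiles had appeared earlier for linear models without biases and with invertible kernels \citep{aitchison,yang}, and \citet{lauditi} solved closely related equations for whitened data through a scalar recursion.

Here, we simplify the proof of the main theorem of \citet{gawade}. Their argument \citep[App.~D]{gawade} is elementary and has four parts. It shows that the equations close on a commutative algebra and split into scalar recursions. It combines these recursions to find a conserved product $q$. It substitutes $q$ into the definition of the transfer factor $t$ and solves the resulting equation $t=(1-2q/(Nt))^{-1}$, where $N$ is the width. Finally, it iterates over the layers. We keep the last part and replace the first three by the textbook resolvent identity: if $T=(I-A)^{-1}$, then $I+TA=T=I+AT$. This paper provides:
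\begin{itemize}
\item a proof of the conservation law and the geometric depth law (Theorem~\ref{thm:geometric}) from one matrix identity, Eq.~\eqref{eq:key}, which holds with biases and for singular and noncommuting kernels;
\item a proof of the depth--width law (Corollary~\ref{cor:scaling}) without an expansion in $1/N$, which also bounds the compression from both sides at finite size.
\end{itemize}
The MAP equations are the hypothesis of the theorem. Apart from their definition, the proofs use nothing from the cited works.

\section{Within-class collapse from feature kernels}
\label{sec:kernel}

We take $C\ge2$ classes with $n\ge2$ samples each, set $P=Cn$, and collect the one-hot labels in $Y\in\{0,1\}^{P\times C}$. Let $\one\in\mathbb R^P$ be the all-ones vector. The matrix $E=\one\one^\top/P$ averages over all samples, and $YY^\top/n$ averages within each class. Hence $E$ and
\begin{equation}
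P_B=\tfrac1nYY^\top-E,
\qquad
P_W=I-\tfrac1nYY^\top
\label{eq:projectors}
\end{equation}
are nonzero, mutually orthogonal projectors. We call the ranges of $P_B$ and $P_W$ the between- and within-class channels. They satisfy
\begin{equation}
\one^\top P_B=\one^\top P_W=0,
\qquad
YY^\top P_B=nP_B,
\qquad
YY^\top P_W=0 .
\label{eq:channels}
\end{equation}
If the rows of $Z$ are the features of a layer, then $P_WZ$ lists the deviation of each sample from its class mean, and $P_BZ$ the deviation of that class mean from the global mean. In terms of the kernel $K=ZZ^\top$, the ratio of within- to between-class variance is therefore
\begin{equation}
\NC_1=\frac{\|P_WZ\|_F^2}{\|P_BZ\|_F^2}=\frac{\Tr(KP_W)}{\Tr(KP_B)},
\label{eq:nc1}
\end{equation}
as observed by \citet{kothapalli}.

\section{Geometric law from the resolvent identity}
\label{sec:linear}

The network is linear and has $L$ hidden layers of width $N$. Its parameters are the weight-prior scales $g_l>0$, the bias variance $g_b\ge0$ and the noise variance $\kappa$. We abbreviate $G_l=\prod_{m=1}^lg_m$, with $G_0=1$. Given the input kernel $K^{(0)}$, the MAP equations \citep{fischer,gawade} for the $P\times P$ kernels $K^{(l)}$ and conjugate kernels $\tK^{(l)}$ consist of the forward and backward equations
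\begin{equation}
K^{(l)}=g_b\one\one^\top+g_lK^{(l-1)}T^{(l)},
\qquad
\tK^{(l-1)}=g_lT^{(l)}\tK^{(l)},
\qquad l=1,\dots,L,
\label{eq:map}
\end{equation}
with the transfer matrices
\begin{equation}
T^{(l)}=\big(I-A^{(l)}\big)^{-1},
\qquad
A^{(l)}=\tfrac{2g_l}{N}\tK^{(l)}K^{(l-1)},
\label{eq:transfer}
\end{equation}
and of the terminal condition
\begin{equation}
\tK^{(L)}=\tfrac12S^{-1}\big(YY^\top-CS\big)S^{-1},
\qquad
S=K^{(L)}+\kappa I .
\label{eq:terminal}
\end{equation}
We write $\NC_1^{(l)}$ for Eq.~\eqref{eq:nc1} evaluated on $K^{(l)}$.

\paragraph{Two expressions for the transfer matrix.}
In the product $T^{(l)}A^{(l)}$, the factor $g_lT^{(l)}\tK^{(l)}$ equals $\tK^{(l-1)}$ by the backward equation. In $A^{(l)}T^{(l)}$, the factor $g_lK^{(l-1)}T^{(l)}$ equals $K^{(l)}-g_b\one\one^\top$ by the forward equation. Thus $I+TA=T=I+AT$ reads
\begin{equation}
\boxed{\;
I+\tfrac2N\tK^{(l-1)}K^{(l-1)}
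\;=\;T^{(l)}\;=\;
I+\tfrac2N\tK^{(l)}\big(K^{(l)}-g_b\one\one^\top\big).
\;}
\label{eq:key}
\end{equation}

\paragraph{Exchangeable solutions.}
Let $\mathcal A$ be the set of exchangeable kernels, the matrices $\lambda_EE+\lambda_BP_B+\lambda_WP_W$. A solution lies in $\mathcal A$ if its kernels and conjugate kernels do. For $X\in\{B,W\}$, we then have $K^{(l)}P_X=\lambda_X^{(l)}P_X$ and $\tK^{(l)}P_X=\tl_X^{(l)}P_X$, which defines the channel eigenvalues.

\begin{theorem}[Conservation and geometric depth law; Theorem~1 of \citealp{gawade}]
\label{thm:geometric}
Take any solution in $\mathcal A$ of the MAP equations with $\kappa>0$ and $\lambda_B^{(0)}>0$. In each channel $X\in\{B,W\}$, the product $q_X=\lambda_X^{(l)}\tl_X^{(l)}$ does not depend on $l\in\{1,\dots,L\}$, and every $T^{(l)}$ acts as the scalar $t_X=1+2q_X/N$. Moreover,
\begin{equation}
\lambda_X^{(l)}=G_l\,t_X^{\,l}\,\lambda_X^{(0)},
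\qquad
\NC_1^{(l)}=\NC_1^{(0)}\Big(\frac{t_W}{t_B}\Big)^l,
\qquad l=0,\dots,L .
\label{eq:law}
\end{equation}
\end{theorem}

The bias term vanishes on both channels. There, the two outer members of Eq.~\eqref{eq:key} are the same expression at consecutive layers, so this expression is constant in depth, and the middle member identifies it as the transfer factor (see App.~\ref{app:theorem}). The terminal condition is needed only to evaluate the constant.

\begin{corollary}[Depth--width law with finite-size bounds]
\label{cor:scaling}
In the setting of Theorem~\ref{thm:geometric}, let $N>C$ and work to leading order in $\kappa/\lambda_W^{(L)}$ and $\kappa/\lambda_B^{(L)}$, where both terminal variances are positive. Put $\tau=L/N$, $\mu=n/(G_L\lambda_B^{(0)})$ and $r=n/\lambda_B^{(L)}$. Then $t_W=1-C/N$ and $t_B=1+(r-C)/N$, and $r$ is the only positive solution of $\mu=r(1+(r-C)/N)^L$. With the principal branch $W_0$ of the Lambert function,
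\begin{equation}
\exp\big[-W_0(\zeta)\big]
\;\le\;\frac{\NC_1^{(L)}}{\NC_1^{(0)}}\;\le\;
\exp\Big[-\frac{L}{L+1}W_0(\zeta)\Big],
\qquad
\zeta=\frac{\mu\tau}{(1-C/N)^{L+1}} .
\label{eq:bounds}
\end{equation}
In particular, as $N\to\infty$ with $\tau$ and $\mu$ held fixed,
\begin{equation}
\NC_1^{(L)}/\NC_1^{(0)}\;\to\;\exp\big[-W_0(\mu\tau e^{C\tau})\big]=1-\mu\tau+O(\tau^2).
\label{eq:limit}
\end{equation}
\end{corollary}

Except for Eq.~\eqref{eq:bounds}, this is Corollary~1 of \citet{gawade}. They reach the limit by expanding $t_W/t_B$ in $1/N$, confining $r$ between $\mu$ and $C$, proving that this root converges, and summing the errors over the layers \citep[App.~E]{gawade}. Taking $\ln(t_B/t_W)$ as the unknown makes these four steps unnecessary (see App.~\ref{app:corollary}). The bounds fix the logarithm of the compression up to a factor $1+1/L$, whatever the values of $\mu$, $\tau$ and $C<N$.

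\paragraph{General input kernels.}
Eq.~\eqref{eq:key} was derived without any symmetry. For $g_b=0$, it shows that all $T^{(l)}$ equal one matrix $T$, so that $K^{(l)}=G_lK^{(0)}T^l$. This recovers the geometric profile of \citet{aitchison} and \citet[App.~K]{yang} without inverting a kernel. For any $g_b$ and any input kernel, a noise-free solution ($\kappa=0$, with $K^{(L)}$ invertible) still obeys the within-class half of the law,
\begin{equation}
K^{(l)}P_W=G_l\,(1-C/N)^l\,K^{(0)}P_W
\label{eq:within}
\end{equation}
(see App.~\ref{app:general}). Up to a rescaling, learning thus changes the kernel only along the labels, a structure familiar from the mean hidden-layer kernels of \citet{li}.

\section{Discussion}
\label{sec:discussion}

The geometric depth law rests on the fact that a matrix commutes with its own resolvent. Exchangeability serves only to turn the resulting matrix identity into one number per channel. Like the original theorem, our statement concerns solutions of the MAP equations. It does not exclude non-exchangeable solutions for an exchangeable input kernel, nor does it control the fluctuations of the posterior around the MAP kernels. Linearity enters through the resolvent form of Eq.~\eqref{eq:transfer}, so nonlinear networks will require a different argument.

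\appendix

\section{Proof of Theorem~\ref{thm:geometric}}
\label{app:theorem}

Multiply Eq.~\eqref{eq:key} from the right by $P_X$. As $\one^\top P_X=0$,
\[
\Big(1+\tfrac2N\lambda_X^{(l-1)}\tl_X^{(l-1)}\Big)P_X
\;=\;T^{(l)}P_X\;=\;
\Big(1+\tfrac2N\lambda_X^{(l)}\tl_X^{(l)}\Big)P_X .
\]
So $q_X$ is the same in all layers and $T^{(l)}P_X=t_XP_X$, where $t_X\ne0$ because $T^{(l)}$ is invertible. The forward equation now gives $K^{(l)}P_X=g_lt_XK^{(l-1)}P_X$, and hence $K^{(l)}P_X=G_l\,t_X^{\,l}K^{(0)}P_X$. This is the first formula of Eq.~\eqref{eq:law}. Dividing its trace for $X=W$ by its trace for $X=B$, which is nonzero, gives the second. \qed

\section{Proof of Corollary~\ref{cor:scaling}}
\label{app:corollary}

We first read the transfer factors off the terminal condition and then bound their ratio.

\paragraph{Transfer factors.}
Put $\theta_X=(1+\kappa/\lambda_X^{(L)})^{-1}$. By Eqs.~\eqref{eq:channels} and \eqref{eq:terminal}, $2q_W=-C\theta_W$ and $2q_B=\theta_B^2r-C\theta_B$. Theorem~\ref{thm:geometric} therefore gives the exact relations
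\begin{equation}
t_W=1-\frac{C\theta_W}{N},
\qquad
t_B=1+\frac{\theta_B^2r-C\theta_B}{N},
\qquad
\mu=r\,t_B^L,
\label{eq:exact}
\end{equation}
the last one being Eq.~\eqref{eq:law} for $X=B$ and $l=L$. At leading order, $\theta_W=\theta_B=1$, and these are the stated formulas. The positive root is unique because, for $N>C$, the function $r(1+(r-C)/N)^L$ increases strictly from $0$ to $\infty$ on $r\ge0$.

\paragraph{Compression.}
Let $s=\ln(t_B/t_W)>0$, so that $\NC_1^{(L)}/\NC_1^{(0)}=e^{-Ls}$. Inserting $r=N(t_B-t_W)$ and $t_B=t_We^s$ into $\mu=r\,t_B^L$ gives
\[
\zeta=L\big(e^{(L+1)s}-e^{Ls}\big).
\]
By the mean value theorem, the difference in parentheses lies between $se^{Ls}$ and $se^{(L+1)s}$. Hence
\[
Ls\,e^{Ls}\;\le\;\zeta\;\le\;(L+1)s\,e^{(L+1)s}.
\]
Applying $W_0$, the increasing inverse of $x\mapsto xe^x$ on $[0,\infty)$, yields $Ls\le W_0(\zeta)\le(L+1)s$, which is Eq.~\eqref{eq:bounds}. For $N\to\infty$ at fixed $\tau$ and $\mu$, we have $L\to\infty$ and $\zeta\to\mu\tau e^{C\tau}$, so both bounds tend to the limit in Eq.~\eqref{eq:limit}. Its expansion in $\tau$ follows from $W_0(x)=x+O(x^2)$. \qed

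\paragraph{Remark on finite noise.}
The same bounds control the terms dropped at leading order. The last two relations of Eq.~\eqref{eq:exact} are the leading-order ones with $(r,\mu,C)$ replaced by $(\theta_B^2r,\theta_B^2\mu,\theta_BC)$. With $a=1-C\theta_B/N$, Eq.~\eqref{eq:bounds} thus holds exactly for $(a/t_B)^L$ when $\zeta$ is replaced by $\theta_B^2\mu\tau a^{-(L+1)}$. The true compression differs from $(a/t_B)^L$ by the factor $(t_W/a)^L$, whose logarithm has absolute value at most $LC|\theta_W-\theta_B|/(N-C)$. Eq.~\eqref{eq:limit} therefore holds along every sequence of exact solutions with $N\to\infty$, fixed $\tau$ and $\mu$, and $\kappa/\lambda_X^{(L)}\to0^+$ in both channels.

\section{Within-class channel for general input kernels}
\label{app:general}

We prove Eq.~\eqref{eq:within}, which is not needed for the results above. For any solution, Eq.~\eqref{eq:key} multiplied from the right by $P_W$ shows that $T^{(l)}P_W=(I+\frac2N\tK^{(L)}K^{(L)})P_W$ for all $l$. At $\kappa=0$, Eq.~\eqref{eq:terminal} gives $2\tK^{(L)}K^{(L)}=(K^{(L)})^{-1}YY^\top-CI$. Since $YY^\top P_W=0$, we obtain $T^{(l)}P_W=(1-C/N)P_W$, and iterating the forward equation gives Eq.~\eqref{eq:within}. \qed

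\end{document}
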